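# Minimax Regret against the Best Rotation-Invariant Predictor in Gaussian Linear Regression, Attained up to Logarithms by an Explicit Generalized Cross-Validation Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies prediction from $n$ observations in a linear model with normal errors and $k$ normal explanatory variables of unknown covariance. The benchmark is the best rotation-invariant predictor, linear or not, chosen with knowledge of all parameters. Suppose that $k$ is at most polynomial in $n$, the signal-to-noise ratio is bounded, and the leading population eigenvalues can be covered by $L\ge2$ intervals of the form $[t,2t]$. We show that the minimax regret against this benchmark is $\sigma^2\min\{k,n,L\sqrt n\}/n$ up to powers of $\log n$, where $\sigma^2$ is the error variance. The upper bound is attained by a closed-form minimizer of a blockwise generalized cross-validation (GCV) criterion, with the new explanatory vector included in the design. This predictor needs no estimate of $\sigma^2$, and it is a generalized ridge regression when $k>n$.

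**Key words:** Generalized cross-validation criterion, Generalized ridge regression, High-dimensional explanatory variables, Invariant oracle, Minimax regret.

**MSC 2020 subject classifications:** Primary 62J07, Secondary 62C20, 60B20.

## 1. Introduction

Let $N=n+1$, and let $(x_1,y_1),\dots,(x_N,y_N)$ be independent observations from the model
$$y_i=x_i'\beta+\varepsilon_i,\qquad x_i\sim N_k(0,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma^2),\tag{1.1}$$
where $\varepsilon_i$ is independent of $x_i$. The vector $\beta$, the variance $\sigma^2>0$ and the positive definite matrix $\Sigma$ are unknown. We observe $X=(x_1,\dots,x_n)'$, $y=(y_1,\dots,y_n)'$ and $x=x_N$. A predictor $f=f(X,y,x)$ is judged by $\mathrm{MSE}(f)=E[(y_N-f)^2]$.

The generalized ridge regression (GRR) of Hoerl and Kennard (1970) shrinks each principal component by its own factor. Yanagihara (2013) found in closed form the factors that minimize the GCV criterion (Craven & Wahba, 1979). His simulations showed little gain over least squares when $k\ge n$, so he combined GRR with principal component regression (PCR). This leaves a basic question open: how close can a data-driven method come to the best procedure of this kind?

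All these methods are *invariant*, i.e., $f(XO,y,O'x)=f(X,y,x)$ for every orthogonal matrix $O$. So are partial least squares, gradient descent started at zero, and regression with radial kernels, including their cross-validated versions (see Ng, 2004, for other examples). We therefore take as our benchmark
$$\mathrm{MSE}_*=\inf\{\mathrm{MSE}(f): f\text{ is invariant}\},$$
where the infimum is taken separately at each $(\Sigma,\beta,\sigma^2)$. We call $\mathrm{MSE}(f)-\mathrm{MSE}_*$ the *regret* of $f$. Invariant benchmarks are familiar from compound decision theory (Robbins, 1951) and covariance estimation (Ledoit & Péché, 2011).

For $\Sigma=I_k$, Dicker (2016) proved that ridge regression is asymptotically minimax over spheres. For general $\Sigma$, the closest work concerns spectral filters, whose shrinkage factor is a fixed function of the sample eigenvalue. Lecoiu *et al.* (2026) approached the limiting risk of the best continuous filter by self-distillation, for $k$ proportional to $n$ and well-conditioned $\Sigma$. Lu *et al.* (2026) approached the best analytic filter by leave-one-out fitting in a Krylov space. Stark *et al.* (2026) determined when ridge regression is the best continuous filter. Kim *et al.* (2026) showed that tuned PCR is optimal among monotone filters up to a constant factor.

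Our benchmark includes every filter and every nonlinear invariant rule. We determine the finite-sample order of the minimax regret against it, up to logarithms, for bounded signal-to-noise ratio and $k$ at most polynomial in $n$. In the worst case, each factor of two occupied by the spectrum of $\Sigma$ costs about $\sqrt n$ degrees of freedom, even when $k$ is far larger than $n$. The main step is to prove that the optimal invariant shrinkage is nearly constant on groups of sample eigenvalues of relative width $n^{-1/2}$. No limiting spectral distribution is needed.

Our predictor modifies Yanagihara's solution by two known devices. The first is pooling in weakly geometric blocks, as in Cavalier and Tsybakov (2001). The second is to include $x$ in the design, as in Vovk (2001) and Azoury and Warmuth (2001). Ordinary GCV can be inconsistent for the out-of-sample error of filters other than ridge regression (Patil *et al.*, 2024), and including $x$ lets us avoid this difficulty.

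Section 2 defines the predictor and gives two lemmas. Section 3 states the upper bound, the lower bound and the structure theorem. Section 4 applies them to high-dimensional explanatory variables. The proofs of the lemmas and theorems are collected in the Appendix.

## 2. Preliminaries

Put $m=\min\{k,N\}$, $\ell=\log n$ and $q=\lceil\sqrt n\rceil$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\Sigma$, and let $L(\Sigma)$ be the least number of intervals $[t,2t]$ that cover $\lambda_1,\dots,\lambda_m$. Thus $L(\Sigma)\le1+\log_2(\lambda_1/\lambda_m)$. For a constant $a\ge1$, we assume
$$k\le n^a,\qquad \beta'\Sigma\beta\le a\sigma^2.\tag{2.1}$$
The letters $c$ and $C$ denote positive constants that depend only on $a$, and $n$ is assumed to exceed such a constant.

Let $X_+=(X',x)'$, and write
$$K=X_+X_+'=PDP',\qquad D=\mathrm{diag}(d_1,\dots,d_N),\qquad d_1\ge\dots\ge d_N.$$
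Here $P$ is drawn uniformly from the orthogonal matrices satisfying this equation. Put $d=(d_1,\dots,d_N)'$, let $e'$ be the last row of $P$, and define
$$\tilde z=P'(y',0)',\qquad z=P'(y',y_N)'=\tilde z+y_Ne.$$
The vectors $d$, $e$ and $\tilde z$ are observable. For nonnegative weights $\delta=(\delta_1,\dots,\delta_N)'\ne0$, let
$$\mathrm{GCV}(\delta)=\frac{N\sum_j\delta_j^2\tilde z_j^2}{(\sum_j\delta_j)^2},\qquad f_\delta=-\frac{\sum_j\delta_je_j\tilde z_j}{\sum_j\delta_je_j^2}.\tag{2.2}$$
The first expression is the GCV criterion of the smoother with residual matrix $P\,\mathrm{diag}(\delta)P'$, the missing response being set to zero.

We now group the indices. Put $d_*=(1-1/k)d_N$. For $i\ge1$, the $i$th *octave* consists of the $j$ such that
$$(d_j-d_*)/(d_1-d_*)\in(2^{-i},2^{1-i}].$$
Cutting this interval into $q$ equal parts divides the octave into *bins*. The indices with $d_j=0$ form one further bin. Let $G$ and $M$ be the numbers of nonempty octaves and bins.

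A bin $J$ with $n_J$ elements is *large* if $n_J\ge\ell^2$, and *small* otherwise. A subscript $J$ on a vector denotes the corresponding subvector, and $s_J^2=\|\tilde z_J\|^2/n_J$. The next lemma is a blockwise form of Theorem 1 (2) of Yanagihara (2013) (see Appendix A for the proof).

**Lemma 1.** *Suppose that a large bin exists.*

(1) *Among weights that are constant on large bins and zero on small bins, $\mathrm{GCV}(\delta)$ is minimized by $\hat\delta_j=h/s_J^2$ ($j\in J$, $J$ large), for any $h>0$.*

(2) *Let $k>n$, $X_+=PD^{1/2}Q'$ and $h<\min_{J\ \mathrm{large}}s_J^2$. Let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_N)$, where $\theta_j=d_j/(s_J^2/h-1)$ on large bins and $\theta_j=0$ on small bins. Then $f_{\hat\delta}=x'b$ for every minimizer $b$ of the GRR criterion $\|y-Xb\|^2+b'Q\Theta Q'b$.*

The undetermined constant $h$ cancels from $f_{\hat\delta}$. Our predictor, for every $k$, is
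$$\hat y=-\frac{\sum_{J\ \mathrm{large}}e_J'\tilde z_J/s_J^2}{\sum_{J\ \mathrm{large}}\|e_J\|^2/s_J^2}\tag{2.3}$$
if the large bins contain at least $N/2$ indices, and $\hat y=0$ otherwise. It is a function of $(K,y)$, so it is invariant. It is not linear in $x$, because $x$ enters the principal axes.

Finally, let
$$Y=P'X_+,\quad \xi=P'(\varepsilon_1,\dots,\varepsilon_N)',\quad \psi=E[\xi\mid d,z],\quad \mu=E[y_N\mid K,y].$$
Then $z=Y\beta+\xi$, and the following properties hold (see Appendix B for the proof).

**Lemma 2.**

(1) *The regret of an invariant predictor $f$ is $E[(f-\mu)^2]$.*

(2) *$P$, $Y$ and $\xi$ are independent, $P$ is Haar distributed, and $\xi\sim N_N(0,\sigma^2I_N)$. Moreover, $E[e'\psi\mid K,y]=0$.*

(3) *Under* (2.1), *$E[G]\le C\ell L(\Sigma)$ and $E[M]\le C\ell\min\{k,n,L(\Sigma)\sqrt n\}$.*

## 3. Main Results

### 3.1. Regret of the Explicit Solution

The predictor (2.3) satisfies the following bound (see Appendix C for the proof).

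**Theorem 1.** *In the model* (1.1) *under* (2.1), *for every positive definite $\Sigma$,*
$$0\le\mathrm{MSE}(\hat y)-\mathrm{MSE}_*\le C\sigma^2(\log n)^5\,\frac{\min\{k,\ n,\ L(\Sigma)\sqrt n\}}{n}.$$

Thus no invariant method improves on $\hat y$ by more than this amount at any parameter value satisfying (2.1), even if it was designed for that value.

### 3.2. A Matching Lower Bound

Apart from logarithms, the bound cannot be improved (see Appendix D for the proof).

**Theorem 2.** *Let $k\ge1$ and $L\ge2$ be integers, and put $b=\min\{k,n,L\sqrt n/\log n\}/n$. There is a $\Sigma$ with $L(\Sigma)\le L$ that has the following property in the model* (1.1). *For every predictor $f$, which need not be invariant and may use $\Sigma$ and $\sigma^2$, some $\beta$ with $\beta'\Sigma\beta\le\min\{1,4b\}\sigma^2$ satisfies*
$$\mathrm{MSE}(f)-\mathrm{MSE}_*\ge cb\sigma^2.$$

Fix $\sigma^2$ and $k\le n^a$. Let $\mathcal P_L$ be the set of $(\Sigma,\beta)$ that satisfy (2.1) and $L(\Sigma)\le L$. For $L\ge2$, the two theorems give
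$$\frac{c}{\log n}\le\frac{\inf_f\sup_{\mathcal P_L}\{\mathrm{MSE}(f)-\mathrm{MSE}_*\}}{\sigma^2\min\{k,n,L\sqrt n\}/n}\le C(\log n)^5.$$
The single predictor $\hat y$ attains the upper bound for all $L$.

### 3.3. Structure of the Optimal Shrinkage

Theorem 1 rests on the next result (see Appendix E for the proof). Put $c_J=n_J/\|z_J\|^2$ for large bins and $c_J=0$ for small bins.

**Theorem 3.** *In the model* (1.1) *under* (2.1),
$$E\sum_J\|\psi_J-\sigma^2c_Jz_J\|^2\le C\sigma^2(\log n)^5\min\{k,n,L(\Sigma)\sqrt n\}.$$

The best estimator of $Y\beta$ based on $(d,z)$ is $z-\psi$. By Theorem 3, it is close to the blockwise James–Stein rule $(1-\sigma^2c_J)z_J$, which involves neither $\Sigma$ nor $\beta$.

The proof bounds the departure from this rule in a bin by the width of the spectrum of a diagonal block of a score matrix. Exchanging two directions from different bins shows that these spectra are almost ordered. They lie in a common interval, so few of them can be wide.

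## 4. Application to High-Dimensional Explanatory Variables

### 4.1. Comparison with Predictors That Are Not Invariant

**Corollary 1.** *Let $\mathcal P\subset\mathcal P_L$ be closed under $(\Sigma,\beta)\mapsto(O'\Sigma O,O'\beta)$ for all orthogonal $O$. Then*
$$\sup_{\mathcal P}\mathrm{MSE}(\hat y)\le\inf_f\sup_{\mathcal P}\mathrm{MSE}(f)+C\sigma^2L(\log n)^5/\sqrt n,$$
*where the infimum is over all predictors.*

This follows from the usual Hunt–Stein argument. The Haar average of $f(XO,y,O'x)$ is invariant. By Jensen's inequality, its MSE at any point of $\mathcal P$ is at most $\sup_{\mathcal P}\mathrm{MSE}(f)$. Hence $\mathrm{MSE}_*\le\sup_{\mathcal P}\mathrm{MSE}(f)$ on $\mathcal P$, and Theorem 1 applies.

### 4.2. When the Benchmark Can Be Reached

Let $n\le k\le n^a$, $L=L_n\ge2$ and $0<t_n\le1$. Call a sequence of predictors *efficient at level $t_n$* if
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_L}\frac{\mathrm{MSE}(f)-\mathrm{MSE}_*}{\mathrm{MSE}_*-\sigma^2+t_n\sigma^2}\le0.$$
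Such a sequence attains the benchmark's excess error $\mathrm{MSE}_*-\sigma^2$, with leading constant one, whenever that error is at least $t_n\sigma^2$.

**Corollary 2.** *If $L=o(t_n\sqrt n/(\log n)^5)$, then $\hat y$ is efficient at level $t_n$. If $L\ge t_n\sqrt n\log n$, then no sequence of predictors is.*

The first statement follows from Theorem 1. For the second, $b\ge t_n$ in Theorem 2. The zero predictor gives $\mathrm{MSE}_*-\sigma^2\le4b\sigma^2$ at the parameter found there, so the ratio is at least $c/5$.

With $t_n=1$, the threshold for vanishing regret is $L\approx\sqrt n$, up to logarithms. In particular, the regret of $\hat y$ vanishes for condition numbers as large as $\exp(n^\gamma)$, for any $\gamma<1/2$. If the eigenvalues decay polynomially, then $L=O(\log n)$. For such $L$, the threshold for efficiency over $\mathcal P_L$ is an excess error of order $n^{-1/2}$, again up to logarithms.

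Normality is used throughout the proofs, and we have not determined the exact power of $\log n$.

## References

Azoury, K. S. & Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, **43**, 211–246.

Cavalier, L. & Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, **10**, 247–282.

Craven, P. & Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*, **31**, 377–403.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, **22**, 1–37.

Halko, N., Martinsson, P. G. & Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.*, **53**, 217–288.

Hoerl, A. E. & Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, **12**, 55–67.

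Jirak, M. & Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. *Proc. Amer. Math. Soc.*, **148**, 479–494.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. & Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Lecoiu, R., Mukherjee, D. & Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

Ledoit, O. & Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, **151**, 233–264.

Lu, T., Goodhill, G. J. & Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proc. 21st Int. Conf. Mach. Learn.*

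Patil, P., Wu, Y. & Tibshirani, R. J. (2024). Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*, 131–148.

Stark, T., Köstenberger, G. & Dörnemann, N. (2026). Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V. (2001). Competitive on-line statistics. *Int. Statist. Rev.*, **69**, 213–248.

Yanagihara, H. (2013). Explicit solution to the minimization problem of generalized cross-validation criterion for selecting ridge parameters in generalized ridge regression. TR 13-07, Hiroshima Statistical Research Group.

## Appendix

By scaling and rotation, we take $\sigma^2=1$ and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Then $X_+=W\Sigma^{1/2}$, where $W=(w_1,\dots,w_k)$ has independent standard normal entries. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\mathrm{tr}(A'B)$.

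### A. Proof of Lemma 1

Let $\delta_J$ be the common weight on a large bin $J$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_Jn_J\delta_J\Big)^2\le\sum_Jn_J\delta_J^2s_J^2\ \sum_Jn_J/s_J^2,$$
with equality when $\delta_J\propto1/s_J^2$. This proves (1).

For (2), the pair $(b,x'b)$ minimizes $\|(y',t)'-X_+b\|^2+b'Q\Theta Q'b$ over $(b,t)$. For fixed $t$, the minimum over $b$ is
$$\sum_j\frac{\theta_j}{d_j+\theta_j}(\tilde z_j+te_j)^2=\sum_j\hat\delta_j(\tilde z_j+te_j)^2.$$
Almost surely, its unique minimizer is $t=f_{\hat\delta}$.

### B. Proof of Lemma 2

The pair $(K,y)$ is a maximal invariant, which gives (1).

For orthogonal $O$, the pair $(OP,OX_+)$ has the same law as $(P,X_+)$ and gives the same $Y$. Hence $P$ is Haar distributed and independent of $Y$. Given $(P,Y)$, the vector $\xi$ is standard normal. Since $\varepsilon_N=e'\xi$, it follows that $e'\psi=E[\varepsilon_N\mid P,d,z]$. The pair $(K,y)$ is a function of $(P,d,z)$ and is independent of $\varepsilon_N$. This proves (2).

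Let $s$ be the least singular value of $(w_1,\dots,w_m)$. For $j\le m$, the min–max principle gives $\lambda_js^2\le d_j\le\lambda_j\|W\|^2$. Also $d_j/k\le d_j-d_*\le d_j$. Therefore
$$G\le L(\Sigma)\{3+\log_2(k\|W\|^2/s^2)\}.$$
The trace of an inverse Wishart matrix bounds $s^{-2}$ by a sum of $m$ reciprocals of $\chi^2_{N-m+1}$ variables. Hence $E[s^{-1/2}]\le Cm$, and Jensen's inequality gives $E[G]\le C\ell L(\Sigma)$. Finally, $M\le1+\min\{m,qG\}$, which proves (3).

### C. Proof of Theorem 1

We use Theorem 3, which is proved independently in Appendix E. Let $\mathcal D$ be the event that the large bins contain at least $N/2$ indices. On $\mathcal D^c$ we have $\hat y=0$ and $M\ge N/(2\ell^2)$. Markov's inequality and the normal tail of $y_N$ give
$$E[(\hat y-\mu)^21_{\mathcal D^c}]\le E[y_N^21_{\mathcal D^c}]\le C\ell\Pr(\mathcal D^c)+n^{-2}\le C\ell^3E[M]/N.\tag{C.1}$$

From now on, sums and maxima are over large bins. On $\mathcal D$,
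$$y_N-\hat y=\varphi\sum_Je_J'z_J/s_J^2,\qquad \varphi^{-1}=\sum_J\|e_J\|^2/s_J^2.$$
Given $Y$, the vector $z$ is normal with identity covariance. The vector $e$ is uniform on the sphere and independent of $(d,z)$. Since $n_J\ge\ell^2$, standard tail bounds give an event $\mathcal G$ of probability at least $1-n^{-20}$ on which $y_N^2\le C\ell$, $\|z\|^2\le CN$, and every large bin satisfies
$$\|z_J\|^2\ge\frac{n_J}2,\qquad \frac{n_J}{2N}\le\|e_J\|^2\le\frac{2n_J}N,\qquad (e_J'z_J)^2\le\frac{C\ell\|z_J\|^2}N.$$
On $\mathcal G$, the relation $\tilde z=z-y_Ne$ gives $\big|\|\tilde z_J\|^2-\|z_J\|^2\big|\le C\ell\|z_J\|/\sqrt N$. Consequently,
$$s_J^{-2}\ge c_J/2,\qquad |s_J^{-2}-c_J|\,|e_J'z_J|\le C\ell^{3/2}/N.\tag{C.2}$$
On $\mathcal D\cap\mathcal G$, the Cauchy–Schwarz inequality gives $\varphi^{-1}\ge(\sum_Jn_J)^2/(4N\|z\|^2)$. Hence $\varphi\le C_0$ there, for a constant $C_0$.

Both $\mathcal D$ and $\bar\varphi=\min\{\varphi,C_0\}$ are determined by $(K,y)$. By Lemma 2 (2), on $\mathcal D$,
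$$\mu-\hat y=E[y_N-\hat y-\bar\varphi\,e'\psi\mid K,y].$$
We apply Jensen's inequality and split the expectation according to $\mathcal G$. From (2.3), $|\hat y|\le\|y\|\max_J\|e_J\|^{-1}$. The beta distribution gives $E[\|e_J\|^{-8}\mid d]\le CN^4$, so $E[\hat y^4]\le Cn^5$. Thus $\mathcal G^c$ contributes at most $Cn^{-2}$. On $\mathcal G$, we use (C.2) and then the independence of $e$ and $(d,z)$. The result is
$$E[(\hat y-\mu)^21_{\mathcal D}]\le\frac{C\ell^3E[M^2]}{N^2}+\frac CN\,E\sum_{\text{all }J}\|\psi_J-c_Jz_J\|^2+\frac C{n^2}.$$
Since $M\le N$, the theorem follows from (C.1), Lemma 2 and Theorem 3.

### D. Proof of Theorem 2

**The covariance matrix.** For a small constant $c_1$, put
$$r_0=\lfloor c_1\sqrt n/\ell\rfloor,\qquad r=\min\{k,(L-1)r_0,\lfloor c_1n\rfloor\}.$$
Then $cnb\le r\le nb$. Divide the first $r$ coordinates into at most $L-1$ consecutive groups of size at most $r_0$. Give the $i$th member of group $g$ the variance $\eta^g\nu_i$, where $\nu_i=2-i/r_0$. Give all remaining coordinates the variance $\eta^L$. Then $L(\Sigma)\le L$.

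Let $p_j$ be the $j$th column of $P$. We claim that, for sufficiently small $\eta>0$,
$$E[(p_j'w_j)^2]\ge0.9N\qquad(j\le r).\tag{D.1}$$
Suppose that $j$ is the $i$th member of group $g$. Let $W_g$ contain that group's columns of $W$, and let $V_0=\mathrm{diag}(\nu_1,\nu_2,\dots)$ be of matching size. Let $\Pi$ project onto the orthogonal complement of the columns of earlier groups. Its rank is $N_0\ge N-r$. As $\eta\to0$,
$$(I+\eta^{-g}K)^{-1}\to\Pi(I+\Pi W_gV_0W_g'\Pi)^{-1}\Pi.$$
Hence $p_j$ converges, up to sign, to the $i$th eigenvector of $\Pi W_gV_0W_g'\Pi$. It follows that $(p_j'w_j)^2\to N_0\hat\nu_iu_i^2/\nu_i$, where $(\hat\nu_i,u)$ is the $i$th eigenpair of
$$V_0+B=V_0^{1/2}W_g'\Pi W_gV_0^{1/2}/N_0.$$

We use a weighted perturbation argument (cf. Jirak & Wahl, 2020). Let $U$ be diagonal with $U_{tt}=r_0/(1+|t-i|)$, and put $\chi=\|U^{1/2}BU^{1/2}\|$. Each entry of $B$ has second moment at most $8/N_0$. Thus $E[\chi^2]\le8(\mathrm{tr}\,U)^2/N_0\le Cc_1^2$.

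On the circle $|w-\nu_i|=1/(2r_0)$, we have $|\nu_t-w|^{-1}\le4U_{tt}$. If $\chi\le1/8$, the Neumann series shows that $V_0+sB$ has no eigenvalue on this circle for $0\le s\le1$. The circle therefore encloses $\hat\nu_i$ and no other eigenvalue of $V_0+B$. The same series gives
$$\big|\{(V_0+B-wI)^{-1}-(V_0-wI)^{-1}\}_{ii}\big|\le32r_0\chi.$$
Integration around the circle yields $u_i^2\ge1-16\chi$. By Fatou's lemma,
$$\liminf_{\eta\to0}E[(p_j'w_j)^2]\ge(N-r)\{1-1/(2r_0)\}(1-Cc_1).$$
This proves (D.1) when $c_1$ is small and $n$ is large.

**The prior.** Let $\gamma_j=\lambda_j^{1/2}\beta_j$. For $j\le r$, take the $\gamma_j$ independent, equal to each of $\pm2/\sqrt n$ with probability $\pi_0/2$ and zero otherwise. Here $\pi_0\le1/2$ is a small constant. Set $\gamma_j=0$ for $j>r$. Then $\beta'\Sigma\beta\le4r/n\le\min\{1,4b\}$.

**The benchmark.** Let $\mathcal S$ be the support of $\gamma$, and let $s=|\mathcal S|$. The predictor $f_\delta$ with $\delta_j=1\{j\notin\mathcal S\}$ is invariant, and its error is $e_{\mathcal S^c}'z_{\mathcal S^c}/\|e_{\mathcal S^c}\|^2$. By Lemma 2 (2),
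$$\mathrm{MSE}(f_\delta)=\frac{N-2}{(N-s)(N-s-2)}\Big\{N-s+E\sum_{j\notin\mathcal S}(p_j'W\gamma)^2\Big\}.$$
After averaging over the signs of $\gamma$, (D.1) bounds the last expectation by $0.4sN/n$. For small $c_1$, the average of $\mathrm{MSE}(f_\delta)$ over the signs is thus at most $1+2s/n$. Hence the prior mean of $\mathrm{MSE}_*$ is at most $1+2\pi_0r/n$.

**An arbitrary predictor.** The prior mean of $\mathrm{MSE}(f)$ is at least $1+\sum_jE[\mathrm{Var}(\gamma_j\mid X,y)]$. Revealing the other coordinates of $\gamma$ can only decrease the $j$th term.

Given those coordinates and $X$, let $\mathcal R$ be the likelihood ratio of $\gamma_j\ne0$ against $\gamma_j=0$, and let $E_0$ denote expectation under the latter. The posterior probability of $\gamma_j\ne0$ is $\pi_0\mathcal R/(1-\pi_0+\pi_0\mathcal R)$. Its second moment is at most
$$2\pi_0^2E_0[\mathcal R^2]\le2\pi_0^2E[\exp(4\chi_n^2/n)]\le C\pi_0^2.$$
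Each term with $j\le r$ is therefore at least $4(\pi_0-C\pi_0^2)/n$, which is at least $3\pi_0/n$ for small $\pi_0$. The prior mean of the regret is at least $\pi_0r/n$, and the theorem follows.

### E. Proof of Theorem 3

**Step 1: Reduction.** Write $\psi_J=\psi_J^\parallel+\psi_J^\perp$, with components parallel and orthogonal to $z_J$. Given $d$, a small bin contributes at most $E[\|\xi_J\|^2\mid d]<\ell^2$. For a large bin,
$$\|\psi_J^\parallel-c_Jz_J\|^2\le E\big[(z_J'\xi_J-n_J)^2/\|z_J\|^2\,\big|\,d,z\big].$$
Put $v=n_J+\|(Y\beta)_J\|^2$. Normal and noncentral chi-squared moments give $E[(z_J'\xi_J-n_J)^4\mid Y]\le Cv^2$ and $E[\|z_J\|^{-4}\mid Y]\le Cv^{-2}$. So the small bins and the parallel components contribute at most $C\ell^2E[M]$ in total.

In the bin of zero eigenvalues, $\psi_J=z_J$. The remaining orthogonal components contribute at most $m$ by Jensen's inequality. In view of Lemma 2 (3), it suffices to prove
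$$E\sum_{J\ \mathrm{large}}\|\psi_J^\perp\|^2\le C\ell^4\sqrt n\,E[G].\tag{E.1}$$

**Step 2: The law of $Y$ given $d$.** For a nonnegative random variable $U$, write $U\prec b$ if $(E[U^{cN}])^{1/(cN)}\le Cb$. This relation is preserved by sums and products of a fixed number of terms. It implies $U\le Cb$ outside an event of probability $\exp(-cN)$.

If $W_0$ is an $N\times r$ standard normal matrix and $B\succeq0$ is nonrandom, then
$$\|W_0BW_0'-(\mathrm{tr}B)I\|\prec\sqrt N\|B\|_F+N\|B\|,\qquad \|(W_0W_0')^{-1}\|\prec1/r\quad(r\ge2N).\tag{E.2}$$
The first bound follows from Bernstein's inequality and a net of the sphere (Vershynin, 2018, chaps. 2 and 4). The second follows from
$$\Pr\{\|W_0^+\|\ge3t\sqrt r/(r-N+1)\}\le t^{-(r-N+1)}\qquad(t\ge1),$$
where $W_0^+$ is the Moore–Penrose inverse (Halko *et al.*, 2011, Proposition 10.4).

We split the columns as $Y=(Y_1,Y_2,Y_3)$, with $k_i$ columns in $Y_i$, and split $\Sigma$ and $\beta$ accordingly. Put $K_i=Y_iY_i'$ and $W_i=Y_i\Sigma_i^{-1/2}$. We also choose $c_0\in[0,d_*]$ as a function of $d$, put $F=K_2+K_3-c_0I$, and define a random variable $\rho$. Let $i_0=\lceil\log_2k\rceil+1$. There are three cases.

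*Case 1: $k\le2N(i_0+1)$.* Take $Y_1=Y$ and $c_0=\rho=0$. All terms involving $Y_2$ or $Y_3$ are omitted below.

*Case 2: $k>2N(i_0+1)$, and $\lambda_{2N(i+1)}<\lambda_{2Ni}/2$ for all $1\le i\le i_0$.* Take $k_1=0$, $k_2=2N(i_0+1)$, $c_0=0$ and $\rho=2(1+\|K_3\|\|K_2^{-1}\|)$. Then $\|K_3\|\le\lambda_{2N}\|W\|^2/k$. The first $2N$ columns alone give $\|K_2^{-1}\|\prec1/(N\lambda_{2N})$. Hence $\rho\prec1$.

*Case 3: otherwise.* Choose $k_1=2Ni$, with $i\le i_0$, such that $\lambda_{k_1+2N}\ge\lambda_{k_1}/2$. Let $k_2$ maximize $r\lambda_{k_1+r}^2$ over $2N\le r\le k-k_1$, and call the maximum $v$. Put $\tau=\sum_{j>k_1}\lambda_j$, $c_0=\min\{d_*,\tau\}$ and $\rho=\|F\|\|K_2^{-1}\|$.

In this case $N\lambda_{k_1}^2\le2v$ and $\sum_{j>k_1}\lambda_j^2\le Cv\ell$. Thus (E.2) gives
$$U:=\|K_2+K_3-\tau I\|\prec\sqrt{Nv\ell},\qquad \|K_2^{-1}\|\prec(k_2v)^{-1/2}.$$
Since $d_N\ge\tau-U$, we have $\|F\|\le2U+\tau/k\le2U+\lambda_{k_1}$.

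We conclude that
$$k_1\le CN\ell\ \text{ in all cases},\qquad \rho\prec\sqrt{N\ell/k_2}\ \text{ in Cases 2 and 3}.\tag{E.3}$$

In Case 1, the nonzero rows of $Y$ form $\mathrm{diag}(d_1,\dots,d_m)^{1/2}V$, where $VV'=I_m$. Given $d$, the matrix $V$ has density proportional to $\exp(-\|Y\Sigma^{-1/2}\|_F^2/2)$ with respect to the uniform measure.

In Cases 2 and 3, write $Y_2=K_2^{1/2}V$ with $VV'=I_N$, and put $\alpha=(k_2-N-1)/2$. The polar Jacobian is $dY_2\propto(\det K_2)^\alpha\,dK_2\,dV$ (see Muirhead, 1982, Theorem 2.1.14). Given $d$, the triple $(Y_1,V,Y_3)$ therefore has density proportional to
$$(\det K_2)^\alpha\exp(-\|Y\Sigma^{-1/2}\|_F^2/2)\,1\{K_2\text{ is positive definite}\},\qquad K_2=D-K_1-K_3.\tag{E.4}$$
The reference measure is uniform in $V$ and Lebesgue in $(Y_1,Y_3)$.

**Step 3: Rotations within an octave.** Condition on $d$, and fix an octave with coordinate projection $\Pi$. Let $T$ be diagonal, with $T_{jj}=(d_j-c_0)^{1/2}$ in the octave and $T_{jj}=1$ elsewhere. Let $t_-<t_+$ be the values of this square root at the endpoints of the octave. Since $c_0\le d_*$, we have $t_+\le\sqrt2\,t_-$. Put
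$$S=\Pi(T-t_-I)/(t_+-t_-).$$
On the scale of the entries of $S$, the bins occupy consecutive subintervals of $[0,1]$, with lengths between $1/(2q)$ and $2/q$.

Let $R$ be an orthogonal matrix that acts only on the octave. Consider the map
$$(Y_1,V,Y_3)\mapsto(TR'T^{-1}Y_1,\ R'V,\ R'Y_3).\tag{E.5}$$
In Case 1 this is simply $V\mapsto R'V$. The map preserves the reference measure, because $|\det(TR'T^{-1})|=1$. Define
$$\Delta=RSR'-S,\qquad H=(t_+-t_-)\Delta T^{-1}.\tag{E.6}$$
Then $H=\Pi H\Pi$ and $TR'T^{-1}=R'(I+H)$. Each of our three norms of $H$ is at most that of $\Delta$.

Congruence by $TR'T^{-1}$ preserves $D-c_0I=K_1+F$. It follows that (E.5) sends $Y$ to $R'Y(H)$, where
$$Y(H)=\big((I+H)Y_1,\ (K_2+HF+FH'+HFH')^{1/2}V,\ Y_3\big).$$
Put
$$Z_1=K_2^{-1/2}(HF+FH')K_2^{-1/2},\qquad Z_2=K_2^{-1/2}HFH'K_2^{-1/2},\qquad Z=Z_1+Z_2.$$
The map changes the log density by
$$\Lambda(H)=-\langle W_1W_1',H\rangle-\tfrac12\|HW_1\|_F^2+\langle\alpha I-\tfrac12W_2W_2',Z\rangle+\alpha\{\log\det(I+Z)-\mathrm{tr}Z\},$$
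with $\Lambda(H)=-\infty$ when $I+Z$ is not positive definite. Preservation of the reference measure gives $E[\exp\Lambda(H)\mid d]\le1$. Hence
$$\Pr\{\Lambda(H)>t\mid d\}\le\exp(-t).\tag{E.7}$$

Both $\|K_2^{-1/2}\Pi\|\,\|\Pi FK_2^{-1/2}\|$ and $\|K_2^{-1/2}\Pi\|^2\|\Pi F\Pi\|$ are at most $\rho$. This is immediate in Case 3. In Case 2, use $F=D\preceq\rho K_2/2$ and the fact that the $d_j$ in an octave differ by at most a factor of two. Therefore
$$\|Z_1\|_*\le2\rho\|H\|_*,\qquad \|Z_1\|_F\le2\rho\|H\|_F,\qquad \|Z_2\|_*\le\rho\|H\|_F^2.\tag{E.8}$$
Define
$$\Gamma_0=\|W_1\|^2+2\rho\|\alpha I-\tfrac12W_2W_2'\|+9\alpha\rho^2,\qquad \Gamma=9(1+\rho)\Gamma_0.$$
These do not depend on the octave. By (E.2) and (E.3), $\Gamma_0\prec N\ell$ and $\Gamma\prec N\ell^{3/2}$.

Through (E.6), the part of $\Lambda$ that is linear in $H$ equals $\langle\Omega,\Delta\rangle$ for a symmetric matrix $\Omega$ supported on the octave. By (E.8), we can take $\|\Omega\|\le\Gamma_0$.

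If $\|\Delta\|_F\le1/\{6(1+\rho)\}$, then $\|Z\|_F\le3\rho\|H\|_F\le1/2$. The inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ then gives $\Lambda(H)\ge\langle\Omega,\Delta\rangle-\Gamma_0\|\Delta\|_F^2$. If $\|\Delta\|_F$ is larger and $\Delta$ has rank at most two, then $\langle\Omega,\Delta\rangle\le\sqrt2\,\Gamma_0\|\Delta\|_F\le\Gamma\|\Delta\|_F^2$. A reflection $R$ in a hyperplane gives a $\Delta$ of rank at most two, so it always satisfies
$$\langle\Omega,\Delta\rangle-\Gamma\|\Delta\|_F^2\le\max\{0,\Lambda(H)\}.\tag{E.9}$$

**Step 4: A score identity.** For a bin $J$ in the octave, let $\omega_J^-$ and $\omega_J^+$ be the least and greatest eigenvalues of the diagonal block $\Omega_{JJ}$. Put $\omega_J=\omega_J^+-\omega_J^-$.

Let $p$ be the density of $z$ given $d$. Tweedie's formula gives $\nabla\log p=-\psi$. Write $p(R'z)$ as an integral over $(Y_1,V,Y_3)$, and make the substitution (E.5). The integrand becomes the original density of these variables, multiplied by a constant times
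$$\exp\{\Lambda(H)-\|z-Y(H)\beta\|^2/2\}.$$
Take $R=\exp(tA)$, with $A$ skew-symmetric and supported on $J$, and differentiate at $t=0$. Differentiation under the integral is valid because the support is compact. In Cases 2 and 3, the factor $(\det K_2)^\alpha$ with $\alpha>1$ also makes the joint density continuously differentiable across the boundary. We obtain
$$\psi'Az=E\big[\langle\Omega,AS-SA\rangle+\xi'\dot Y(A)\beta\,\big|\,d,z\big],\tag{E.10}$$
where $\dot Y(A)$ is the derivative of $Y(H)$. Both sides are linear in $A$, so $A$ may depend on $(d,z)$.

Let $A=vu'-uv'$, for unit vectors $u,v$ supported on $J$. Then $AS-SA$ is supported on $J$, has trace zero, and has nuclear norm at most $C/q$. Hence
$$|\langle\Omega,AS-SA\rangle|\le C\omega_J/q.$$

Next, put $B=K_2^{1/2}$, with eigenvalues $b_i$. In its eigenbasis, $\dot B_{ij}=(\dot K_2)_{ij}/(b_i+b_j)$. Thus $\|\dot BB^{-1}\|_F\le\|B^{-1}\dot K_2B^{-1}\|_F$. Since $\dot Y(A)\beta=\dot HY_1\beta_1+\dot BB^{-1}Y_2\beta_2$, (E.8) gives
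$$\|\dot Y(A)\beta\|\le C\Gamma_1/q,\qquad \Gamma_1=(1+\rho)(\|Y_1\beta_1\|+\|Y_2\beta_2\|)\prec\sqrt{N\ell}.$$
Let $\zeta_J=\sup_{u,v}|\xi'\dot Y(vu'-uv')\beta|$. Given $Y$, this is the norm of a centered Gaussian bilinear form on $\mathbb R^{n_J}$. Taking $1/4$-nets of the two spheres yields
$$E[\zeta_J^2\mid Y]\le Cn_J\Gamma_1^2/q^2.\tag{E.11}$$

Now take $u$ along $z_J$ and $v$ along $\psi_J^\perp$ in (E.10). This gives
$$\|z_J\|\,\|\psi_J^\perp\|\le U_J:=E[C\omega_J/q+\zeta_J\mid d,z].$$
By Jensen's inequality, $E[\exp(\|\psi_J\|^2/4)\mid d]\le2^{n_J/2}$. Hence, outside an event of probability $n^{-20}$, all large bins satisfy $\|\psi_J\|^2\le4n_J$ and $\|z_J\|^2\ge n_J/2$. In that case,
$$\|\psi_J^\perp\|^2\le\min\{4n_J,\ 2U_J^2/n_J\}\le8U_J^2/(n_J+U_J).$$
The exceptional event contributes at most 1, because $E\|\psi\|^4\le CN^2$. The function $t^2/(n_J+t)$ is convex for $t\ge0$. Jensen's inequality and (E.11), applied in all octaves, therefore give
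$$E\sum_{J\ \mathrm{large}}\|\psi_J^\perp\|^2\le1+C\,E\sum_J\min\Big\{\frac{\omega_J}q,\frac{\omega_J^2}{q^2n_J}\Big\}+\frac{C\,E[G\Gamma_1^2]}q.\tag{E.12}$$
The sum on the right is over the nonempty bins of all octaves.

**Step 5: The spectra of the diagonal blocks are almost ordered.** Number the bins of an octave $1,\dots,q$ in increasing order of $S$, and use these numbers as subscripts. For unit vectors $u$ and $v$ supported on bins $i$ and $j\ge i+2$, the reflection $R=I-(u-v)(u-v)'$ exchanges $u$ and $v$.

Take $n^{-3}$-nets of the two spheres. They give at most $(3n^3)^{n_i+n_j}$ pairs $(u,v)$. When $\Gamma\le n^2$, the left side of (E.9) is $Cn^2$-Lipschitz in $(u,v)$. By (E.7) and a union bound, there is an event $\mathcal H$ of probability at least $1-n^{-20}$ on which
$$\langle\Omega,\Delta\rangle\le C\ell(n_i+n_j)+\Gamma\|\Delta\|_F^2\tag{E.13}$$
for all octaves, all such pairs of nonempty bins, and all $u,v$.

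Choose $u$ and $v$ to be eigenvectors of the two diagonal blocks, with eigenvalues $\omega_i^+$ and $\omega_j^-$. Write $Su=t_uu+u_1$ and $Sv=t_vv+v_1$, where $u_1\perp u$ and $v_1\perp v$. The vectors $u_1$ and $v_1$ are supported on the respective bins and have norms at most $2/q$. Also $t_v-t_u$ lies between $c(j-i)/q$ and $C(j-i)/q$. Direct calculation gives
$$\Delta=(t_v-t_u)(uu'-vv')+(u_1-v_1)(v-u)'+(v-u)(u_1-v_1)'.$$
Thus $\|\Delta\|_F\le C(j-i)/q$. Because $u_1'\Omega u=v_1'\Omega v=0$,
$$\langle\Omega,\Delta\rangle=(t_v-t_u)(\omega_i^+-\omega_j^-)+2(u_1'\Omega v+v_1'\Omega u).$$
Replacing $v$ by $-v$ changes the sign of the last term, so we may take that term to be nonnegative. Then (E.13) gives, for a constant $C_1\ge1$,
$$\omega_i^+-\omega_j^-\le\frac{C_1\ell q(n_i+n_j)}{j-i}+\frac{C_1\Gamma(j-i)}q.$$
Define the shifted intervals $I_i=[\omega_i^-,\omega_i^+]+C_1\Gamma i/q$. They lie in $[-\Gamma,(1+C_1)\Gamma]$, have lengths $\omega_i$, and satisfy
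$$\max I_i-\min I_j\le\frac{C_1\ell q(n_i+n_j)}{j-i}\qquad(j\ge i+2).\tag{E.14}$$

**Step 6: Summation.** Work on $\mathcal H$, in one octave. Assign each bin with $\omega_i>0$ to class $r$, where $r$ is the least of $1,2,4,\dots$ such that $qn_i\le r\omega_i$. Its term in the sum in (E.12) is at most $2\omega_i/(qr)$.

If two bins of class $r$ satisfy $j-i\ge4C_1\ell r$, then the right side of (E.14) is at most $(\omega_i+\omega_j)/4$. The middle halves of $I_i$ and $I_j$ then have disjoint interiors. Splitting the class according to $i$ modulo $\lceil4C_1\ell r\rceil$, we obtain
$$\sum_{i\text{ in class }r}\omega_i\le C\ell r\Gamma.$$
Each class thus contributes at most $C\ell\Gamma/q$, and there are at most $C\ell$ classes with $r\le q$. The classes with $r>q$ together contribute at most $4\Gamma/q$, since there are at most $q$ bins and $\omega_i\le2\Gamma$. Hence an octave contributes at most $C\ell^2\Gamma/q$ on $\mathcal H$. Outside $\mathcal H$, it contributes at most $2\Gamma$.

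Finally, $1\le G\le N$, $\Gamma\prec N\ell^{3/2}$ and $\Gamma_1^2\prec N\ell$. The right side of (E.12) is therefore at most $C\ell^{7/2}(N/q)E[G]$. This proves (E.1), and hence Theorem 3.
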